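# The Convergence Time of Exponential Weights in Symmetric 2×2 Games Depends on the Arithmetic of the Mixed Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

In a symmetric $2\times2$ anti-coordination game, two exponential-weights learners with different initializations converge to a pure Nash equilibrium for every constant step size $\eta$. We ask whether this convergence is *uniform* over large step sizes. We show that it is uniform for all such initializations if and only if the game's mixed equilibrium $\alpha$ is **irrational**.

More precisely, we bound the convergence time from above and below in terms of the rational approximations of $\alpha$. If the initializations differ by $\delta$, the worst convergence time over large step sizes has upper growth exponent exactly $\mu(\alpha)-1$ in $1/\delta$, where $\mu$ is the irrationality exponent. For rational $\alpha$ the time can be exponential in $\eta$, and we find the exact exponent for every initialization. For a random game the time is almost surely bounded as $\eta\to\infty$, yet its mean can grow linearly in $\eta$, with a slope given by an explicit sum over Farey fractions.

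## 1 Introduction

A convergence theorem for a learning dynamic predicts what players will do only if they play long enough. For the exponential weights (EW) algorithm, such theorems usually assume a small step size, so that a potential function increases in every round [5]. With large steps, cycles and chaos can appear even in $2\times 2$ games [4].

Symmetric $2\times2$ games are nevertheless remarkably tolerant of large steps. Wang, Acharya, Lakshmikanthan, Ziani and Muthukumar [1] classify the behavior of EW on these games, and most of their cases need no condition on the step size. Boundary games aside, all but one of those cases come with an explicit rate that improves as the step size grows.

The exception is the *anti-coordination* game in which both players start on the same side of the mixed equilibrium. The players then tend to favor the same action, and to switch together, until their initial difference has grown enough to separate them. Separation always happens [1, 2], and a non-asymptotic rate is left open in [1].

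We ask what the freedom to choose the step size costs. *For a given game and initialization, is there one deadline by which the players have separated, however large the step size is?* The answer depends on a number-theoretic property of the mixed equilibrium, although the players do not converge to that equilibrium.

**Our contributions:**

- Section 3 shows that a deadline exists for all unequal initializations exactly when the mixed equilibrium is irrational, and gives matching bounds on the deadline. It also gives two-sided bounds at each large step size, and the exact exponential growth rate in the rational case. In particular, it supplies the rate for the case above.
- Section 4 treats random games. Rational equilibria have probability zero, but finitely many of them determine the expected convergence time at large step sizes.

Section 5 discusses related work. Full proofs are in the appendices.

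## 2 Preliminaries

**Symmetric anti-coordination games:** Each player has actions $\theta_1,\theta_2$ and receives $u(\theta,\theta')$ for playing $\theta$ against $\theta'$. Following [1], put
$$\epsilon_1=u(\theta_1,\theta_1)-u(\theta_2,\theta_1),\qquad \epsilon_2=u(\theta_1,\theta_2)-u(\theta_2,\theta_2).$$
We assume $\epsilon_1<0<\epsilon_2$. The pure Nash equilibria (NE) are $(\theta_1,\theta_2)$ and $(\theta_2,\theta_1)$. In the mixed NE, each player chooses $\theta_1$ with probability
$$\alpha=\frac{\epsilon_2}{|\epsilon_1|+\epsilon_2}.$$

**The dynamic:** In each round, each player multiplies the weight of each action by the exponential of $\eta$ times its expected payoff. Let $h=\eta(|\epsilon_1|+\epsilon_2)$ be the normalized step size, and let $\sigma(z)=1/(1+e^{-z})$. If the players choose $\theta_1$ with probabilities $\sigma(x_t)$ and $\sigma(y_t)$ in round $t\ge0$, then
$$x_{t+1}=x_t+h\big(\alpha-\sigma(y_t)\big),\qquad y_{t+1}=y_t+h\big(\alpha-\sigma(x_t)\big).\tag{1}$$
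We label the players so that $p_1=\sigma(x_0)>p_2=\sigma(y_0)$, and write
$$\delta=p_1-p_2,\qquad m=(p_1+p_2)/2 .$$

**Assumption 1.** We have $h\ge1$, and $\alpha,p_1,p_2\in[\beta,1-\beta]$ for a fixed $\beta\in(0,1/8]$.

Every anti-coordination game and interior initialization satisfies the second condition for some $\beta$. The first removes the trivial slowdown as $\eta\to0$. The constants $C,K,\lambda,\Lambda,h_0$ below are positive and depend only on $\beta$. The value of $C$ may change between lines.

**Definition 1 (Settling time).** Let $R=\ln(2/\beta)$. The settling time is
$$T=\min\{t:\ x_t\ge R,\ y_t\le -R\}.$$
We write $\mathcal T(\alpha,h,\delta)$ for the supremum of $T$ over initializations in $[\beta,1-\beta]$ with difference $\delta$.

Before round $T$, play is at a constant distance from its limit $(\theta_1,\theta_2)$. Afterwards convergence is fast.

**Lemma 1.** *In each round $t\ge T$, each player deviates from $(\theta_1,\theta_2)$ with probability at most $\frac\beta2e^{-\beta h(t-T)/2}$.*

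*Proof.* We have $\sigma(-R)\le\beta/2$. So if $x_t\ge R$ and $y_t\le-R$, then (1) raises $x_t$ and lowers $y_t$ by at least $\beta h/2$. ∎

**Diophantine approximation:** Let $\|v\|$ be the distance from $v$ to $\mathbb Z$, and define
$$\Psi_\alpha(Q)=\max_{1\le q\le Q}\frac1{\|q\alpha\|}.$$
Here $q$ is an integer, $1/0=\infty$, and an empty maximum is $0$. Dirichlet's theorem states that $\Psi_\alpha(Q)>Q$ for all $Q\ge1$.

For irrational $\alpha$, the irrationality exponent $\mu(\alpha)$ is the supremum of those $\nu$ for which $|\alpha-k/q|<q^{-\nu}$ has infinitely many solutions. Equivalently,
$$\mu(\alpha)-1=\limsup_{Q\to\infty}\frac{\ln\Psi_\alpha(Q)}{\ln Q}.$$
We have $\mu(\alpha)=2$ for almost every $\alpha$, and for every algebraic irrational by Roth's theorem [11]. The number $\alpha$ is *badly approximable* if $\Psi_\alpha(Q)=O(Q)$, as quadratic irrationals are.

## 3 The Convergence Time of Exponential Weights

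### 3.1 Main result: the settling time is an arithmetic quantity

Theorem 1 has four parts. Table 1 collects some consequences.

| Mixed NE $\alpha$ | Step size | Settling time |
|---|---|---|
| Any | $1\le h\le h_0$ | $O(\ln(e/\delta))$ |
| Badly approximable | Worst $h\ge1$ | $\Theta(1/\delta)$ |
| Almost every $\alpha$; algebraic irrational | Worst $h\ge1$ | $\delta^{-1-o(1)}$ |
| Any irrational | Worst $h\ge 1$ | Finite, with upper exponent $\mu(\alpha)-1$ in $1/\delta$ |
| Rational | $h\to\infty$ | Exponential in $h$ for small $\delta$ |

*Table 1: Worst-case settling times for initial difference $\delta$.*

We first describe the settling time of an individual initialization. Let $\xi_t$ be the representative of $t\alpha-m$ modulo $1$ in $[\alpha-1,\alpha)$. Define
$$g_t=|\xi_t|-\frac\delta2,\qquad N(v)=\min\Big\{n\ge1:\ \sum_{t=1}^n e^{-hg_t}\ge v\Big\}.$$
Roughly, $g_t$ is the margin by which $t\alpha$ misses the arc $[p_2,p_1]$ of the circle $\mathbb R/\mathbb Z$.

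**Theorem 1 (Part I).** *We always have $T\ge N(\lambda/h)$. In every round $1\le t<N(\lambda/h)$, both players put probability at least $1-1/h$ on the same action. If $h\ge h_0$ and $h\delta\ge4\ln h$, then*
$$N(\lambda/h)\le T\le N(\Lambda)+C.$$

When $h$ is large, play is therefore far from *every* NE during the rounds counted by the lower bound. All our lower bounds come from this one, so they do not depend on our particular definition of settling.

The next part allows any relation between $h$ and $\delta$. For $a>0$ put
$$\Phi_a=\max\Big\{\min\Big(\frac1{\|q\alpha\|},\,e^{ah/q}\Big):\ 1\le q\le a\min\Big(\frac1\delta,\frac h{\ln h}\Big)\Big\},$$
and let $\ln_+=\max(\ln,0)$.

**Theorem 1 (Part II).** *For $h\ge h_0$,*
$$\frac14\,\Phi_{1/32}\ \le\ \mathcal T(\alpha,h,\delta)\ \le\ C\,\Phi_K\Big(1+\ln_+\frac1{h\delta}\Big).$$

Thus each good rational approximation of $\alpha$ acts as a trap. It releases the players when either the approximation error or their exponentially small randomization has accumulated. When $h\delta\ge1$, the two bounds differ only in their constants.

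We can now answer the question from the introduction, with no logarithmic loss.

**Theorem 1 (Part III).** *For every $\alpha$ and $\delta$,*
$$\frac14\,\Psi_\alpha\Big(\frac1{32\delta}\Big)\ \le\ \sup_{h\ge1}\mathcal T(\alpha,h,\delta)\ \le\ C\,\Psi_\alpha\Big(\frac K\delta\Big).$$
*In particular, the supremum is finite for all $\delta$ if and only if $\alpha$ is irrational. In that case*
$$\limsup_{\delta\to0}\frac{\ln\sup_{h\ge1}\mathcal T(\alpha,h,\delta)}{\ln(1/\delta)}=\mu(\alpha)-1.$$

By Dirichlet's theorem, the supremum is at least of order $1/\delta$ in every game. A moderate step size needs only $O(\ln(e/\delta))$ rounds (Appendix D).

Finally, we consider rational $\alpha$. For a fixed initialization, let $\mathcal Q$ be the set of integers $q\ge2$ such that the open interval $(p_2,p_1)$ contains no multiple of $1/q$. This set is finite, since its elements are at most $1/\delta$. For $q\in\mathcal Q$ define the clearances
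$$d_q^-=p_2-\frac{\lfloor qp_2\rfloor}q,\qquad d_q^+=\frac{\lceil qp_1\rceil}q-p_1,\qquad d_q=\min(d_q^-,d_q^+).$$

**Theorem 1 (Part IV).** *Fix the initialization, and let $\alpha=k/q$ in lowest terms.*

- *If $q\notin\mathcal Q$, then $T\le q+C$ for all sufficiently large $h$.*
- *If $q\in\mathcal Q$, then $\lim_{h\to\infty}h^{-1}\ln T=d_q$.*

For example, take $(p_1,p_2)=(0.3,0.2)$. Then $T=e^{h/5+o(h)}$ when $\alpha=0.5$, while $T$ stays bounded as $h\to\infty$ when $\alpha=0.501$.

**Comparison with the earlier bound:** Lemma 3 of [1] bounds the number of rounds in which both players cross the mixed NE together. For a fixed initialization, that bound is $\exp(h\max(\alpha,1-\alpha)+o(h))$, so its exponent is at least $1/2$ in every game. Theorem 1 counts all rounds. It shows that the true exponent is $0$ for irrational $\alpha$ and is less than $1/(2q)$ for $\alpha=k/q$.

### 3.2 Proof sketch of Theorem 1

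We view the state as an interval $[y_t,x_t]$. Its length always increases, but only very slowly while the interval is far from $0$. During such a period the players act almost deterministically, and the interval is rotated by $\alpha h$ on a circle of length $h$.

The deviations from this rotation are bounded by the growth in length. Once the length exceeds about $h$, the players settle. Before that time the total deviation is therefore limited, and Part I follows.

If $\alpha$ is close to $k/q$, the rotation leaves gaps of length about $h/q$. A short interval can avoid $0$ until the gaps have drifted, which takes about $1/\|q\alpha\|$ rounds. Alternatively, it can grow across a gap, which takes $e^{\Theta(h/q)}$ rounds. This gives Parts II and IV.

Part III needs one more idea. When $\alpha$ is extremely close to $k/q$, a short interval does not keep drifting. It stops where the players' randomization cancels the drift. At that position the randomization is large enough to stretch the interval at a steady rate, which removes the logarithm in Part II.

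## 4 Application to random games

Exact rationality may seem irrelevant in applications. In the lending game of [1], for instance, payoffs are integrals against a distribution of credit scores, so $\alpha$ has no reason to be rational. If $\alpha$ has a density, Part III gives $\sup_{h\ge1}T<\infty$ almost surely. The mean behaves differently.

**Theorem 2.** *Fix the initialization. Let $\alpha$ have a density $f$ that is continuous on $[0,1]$ and supported in $[\beta,1-\beta]$. Then*
$$\lim_{h\to\infty}\frac{\mathbb E\,T}{h}=\sum_{q\in\mathcal Q}d_q^-d_q^+\sum_{\substack{0<k<q\\ \gcd(k,q)=1}}f(k/q).$$

The limit is positive whenever $f(1/2)>0$ and both players initially strictly prefer the same action. For $(p_1,p_2)=(0.3,0.2)$, it equals
$$\frac{f(1/2)}{25}+\frac{f(1/3)+f(2/3)}{150}+\frac{f(1/6)+f(5/6)}{900}.$$
When the limit is positive, doubling an already large step size roughly doubles the expected time that two lenders spend offering the same product.

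## 5 Related work

We group the closest work into three areas.

**Convergence at every step size:** Chotibut, Falniowski, Misiurewicz and Piliouras [2] study the map (1) in probability coordinates. They prove that the diagonal $x=y$ is exponentially repelling (Theorem 4.1) and that unequal initializations converge to a pure NE (Theorem 4.6). Wang et al. [1] treat all symmetric $2\times2$ games, and we borrow their increasing potential $x_t-y_t$. Neither paper determines how the convergence time depends on the step size, or gives a lower bound on it.

**Chaos and rotations under identical initialization:** On the diagonal, EW can cycle or be chaotic [2, 4]; see [12] for its invariant measures. The comparison of the diagonal map with a circle rotation comes from Bielawski et al. [3]. They prove that, for $\alpha=k/q$ and large $h$, an orbit of period $q$ attracts almost every point of the diagonal. Our Lemma 5 is a quantitative relative of their trapping argument, for $\alpha$ near $k/q$. These works do not consider the time needed to leave the diagonal. We know of no earlier result that connects this time with Diophantine approximation.

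**Slow convergence and fictitious play:** Anagnostides et al. [6] show that follow-the-regularized-leader can need $2^{\Omega(n\log n)}$ rounds in $n\times n$ potential games. Brandt, Fischer and Harrenstein [7] give lower bounds for fictitious play that are exponential in the description length of the game. Our lower bounds concern one fixed $2\times2$ game.

The resemblance between large steps and fictitious play is well known [6, 10], and $\xi_t$ is a fictitious-play recursion. Perpetual miscoordination of fictitious play goes back to Fudenberg and Kreps [8]; see also [9]. Part IV measures how long this behavior survives at a finite step size.

## 6 Discussion

Large steps do not change the limit of EW in these games, but the time needed to approach it is governed by rational approximations of the mixed NE. Our bounds leave one gap beyond constants: at a fixed step size with $h\delta\ll1$, Part II is tight only up to a logarithm. We have also not tracked the dependence on $\beta$. It would be interesting to know whether simultaneous Diophantine approximation plays the same role with more than two actions, and what remains when the players use different step sizes.

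## References

[1] G. Wang, K. Acharya, L. Lakshmikanthan, J. Ziani, V. Muthukumar. Last-iterate convergence for symmetric, general-sum, 2×2 games under the exponential weights dynamic. ALT 2026; arXiv:2502.08063.

[2] T. Chotibut, F. Falniowski, M. Misiurewicz, G. Piliouras. Family of chaotic maps from game theory. *Dynamical Systems* 36 (2021); arXiv:1807.06831.

[3] J. Bielawski, T. Chotibut, F. Falniowski, M. Misiurewicz, G. Piliouras. Interval maps mimicking circle rotations. arXiv:2411.01495.

[4] G. Palaiopanos, I. Panageas, G. Piliouras. Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos. NeurIPS 2017.

[5] R. Kleinberg, G. Piliouras, É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. STOC 2009.

[6] I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248.

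[7] F. Brandt, F. Fischer, P. Harrenstein. On the rate of convergence of fictitious play. *Theory of Computing Systems* 53 (2013).

[8] D. Fudenberg, D. Kreps. Learning mixed equilibria. *Games and Economic Behavior* 5 (1993).

[9] A. Sela, D. Herreiner. Fictitious play in coordination games. *International Journal of Game Theory* 28 (1999).

[10] J. Lazarsfeld, G. Piliouras, R. Sim, A. Wibisono. Fast and furious symmetric learning in zero-sum games: gradient descent as fictitious play. arXiv:2506.13086.

[11] K. F. Roth. Rational approximations to algebraic numbers. *Mathematika* 2 (1955).

[12] J. Bielawski, T. Chotibut, F. Falniowski, M. Misiurewicz, G. Piliouras. Natural invariant measures for chaotic game dynamics: finding order in chaos. arXiv:2607.21805.

## Appendix A: Notation and preliminaries for proofs

We take $h_0$ large enough for the finitely many inequalities below that require it. Define
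$$I_t=[y_t,x_t],\qquad W_t=x_t-y_t,\qquad E_t=e^{-\operatorname{dist}(0,I_t)},$$
$$F(z)=z+h(\alpha-\sigma(z)),\qquad J=[(\alpha-1)h-R,\ \alpha h+R].$$
Note that $|x_0|,|y_0|<R$. The *reflection* $(\alpha,x,y)\mapsto(1-\alpha,-y,-x)$ preserves both (1) and $T$.

**Lemma 2.**

(a) *$W_1\ge h\delta$, and $W_{t+1}\ge W_t+\frac h8E_t\min(W_t,1)$.*

(b) *Every $I_t$ meets $J$. The map $F$ sends each interval containing $J$ into itself.*

(c) *If $W_t\ge2R+h$, then $T\le t+C$.*

*Proof.* (a) By (1), $W_{t+1}-W_t=h(\sigma(x_t)-\sigma(y_t))$. Now use $\sigma'(z)\ge e^{-|z|}/4$ and
$$\int_{I_t}e^{-|z|}\,dz\ge E_t(1-e^{-W_t})\ge\tfrac12E_t\min(W_t,1).$$

(b) The coordinate $y_t$ increases only if $\sigma(x_t)<\alpha$, which forces $y_t<R$. It then increases by less than $\alpha h$. Hence $y_t\le\alpha h+R$ for all $t$. By reflection, $x_t\ge(\alpha-1)h-R$. The same argument applies to $F$.

(c) Suppose $x_t<R$. For as long as $x_s<R$, we have $y_s<-R$, so $x_s$ increases by between $\beta h/2$ and $h$ in each round. By (b), it enters $[R,R+h)$ within $C$ rounds. At that round $y_s<-R$, because $W_s\ge2R+h$. The case $y_t>-R$ follows by reflection. If neither case holds, then $T\le t$. ∎

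Let $T^*$ be the smaller of $T$ and the first $t$ with $W_t\ge2R+h$. By (c), $T\le T^*+C$.

We compare (1) with orbits $z_{t+1}=F(z_t)$. Put $e_t=\sigma(-|z_t|)$, so that $\frac12e^{-|z_t|}\le e_t\le e^{-|z_t|}$. Then
$$z_{t+1}=\begin{cases}z_t+h(\alpha-1)+he_t,&z_t\ge0,\\ z_t+h\alpha-he_t,&z_t<0.\end{cases}\tag{2}$$
We call $he_t$ the *kick* in round $t$. It is upward in the first case and downward in the second.

**Lemma 3.** *Let $(z_t)_{t\ge s}$ be an orbit of $F$ with $[z_s-u,z_s+u]\subseteq I_s$, where $u\ge0$. Then $[z_t-u,z_t+u]\subseteq I_t$ for all $t\ge s$. If also $h\ge h_0$ and $u\ge2\ln h$, then for $s\le n<T^*$,*
$$|z_n|>u-R,\qquad\sum_{t=s}^{n-1}e^{u-|z_t|}\le C_0:=8(2R+1)e^R,\qquad h\sum_{t=s}^{n-1}e_t\le1.$$

*Proof.* The increments of $x_t-z_t$ and $z_t-y_t$ are $h(\sigma(z_t)-\sigma(y_t))$ and $h(\sigma(x_t)-\sigma(z_t))$. Both are nonnegative by induction, which proves the inclusion.

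If $|z_n|\le u-R$, then $I_n\supseteq[-R,R]$ and $T\le n$. This proves the first inequality. It follows that $\operatorname{dist}(0,I_t)\le|z_t|-u+R$ for $s\le t<T^*$, that is, $e^{u-|z_t|}\le e^RE_t$. Since $W_s\ge1$, Lemma 2(a) gives
$$\sum_{t=s}^{n-1}E_t\le 8W_n/h\le8(2R+1).$$
This proves the second inequality. The third follows because $he^{-u}C_0\le C_0/h\le1$. ∎

The *central orbit* is the orbit of $F$ with $\sigma(z_0)=m$. It stays in $J$, and (1) gives
$$z_1=z_0+h(\alpha-m),\qquad[z_1-h\delta/2,\ z_1+h\delta/2]\subseteq I_1.\tag{3}$$
Along this orbit, $z_t\in I_t$ and hence $E_t\ge e_t$. So if its kicks in rounds $s,\dots,s+L-1$ total $S$, then Lemma 2(a) gives
$$W_{s+L}\ge W_s+\frac S8\min(W_s,1).\tag{4}$$

## Appendix B: Proof of Theorem 1 (Part I)

The sequence $\xi_t$ satisfies $\xi_1=\alpha-m$ and $\xi_{t+1}=\xi_t+\alpha-\mathbf 1[\xi_t\ge0]$.

**Lower bound.** Put $\lambda=e^{-R-1}$. We claim that for $1\le t<N(\lambda/h)$, both $|x_t-h(\xi_t+\delta/2)|$ and $|y_t-h(\xi_t-\delta/2)|$ are at most
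$$R+he^{R+1}\sum_{j=1}^{t-1}e^{-hg_j}\le R+1 .$$
For $t=1$ the two quantities are $|x_0|$ and $|y_0|$, so the claim holds.

Suppose it holds at some $t<N(\lambda/h)$. Since $e^{-hg_t}<\lambda/h$, we have $hg_t-R-1>\ln h$. Hence $x_t$ and $y_t$ both have the sign of $\xi_t$, and both have modulus at least $hg_t-R-1$. Their increments therefore differ from $h(\xi_{t+1}-\xi_t)$ by at most $he^{R+1-hg_t}$. This completes the induction.

In each of these rounds, $x_t$ and $y_t$ have the same sign and modulus greater than $\ln h$. This proves the statement about the players' actions, and shows that $T\ge N(\lambda/h)$.

**Upper bound.** By (3), Lemma 3 applies to the central orbit with $s=1$ and $u=h\delta/2$. We claim that for $1\le n<T^*$,
$$|z_n-h\xi_n|\le R+h\sum_{t=1}^{n-1}e_t\le R+1.$$
For $n=1$ this follows from (3). If it holds at $n$, then $z_n$ and $\xi_n$ have the same sign, because $|z_n|>u-R>R+1$. Equation (2) then gives the next step.

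Consequently $e^{-hg_t}=e^{u-h|\xi_t|}\le e^{R+1}e^{u-|z_t|}$ for $1\le t<T^*$. By Lemma 3,
$$\sum_{t=1}^{n-1}e^{-hg_t}\le C_0e^{R+1}\qquad\text{for all }n<T^*.$$
With $\Lambda=C_0e^{R+1}+1$, this gives $T^*\le N(\Lambda)+1$. ∎

## Appendix C: Proof of Theorem 1 (Part II)

### C.1 The lower bound

Let $q\le\frac1{32}\min(1/\delta,h/\ln h)$. Choose $m\in[1/4,3/4]$ to be an odd multiple of $1/(2q)$. The initialization $m\pm\delta/2$ lies in $[\beta,1-\beta]$. For $t\le1/(4\|q\alpha\|)$,
$$g_t\ge\|t\alpha-m\|-\frac\delta2\ge\frac1{2q}-\frac{t\|q\alpha\|}q-\frac\delta2\ge\frac1{8q}.$$
Let $n$ be the integer part of $\min\big(1/(4\|q\alpha\|),\,e^{h/(16q)}\big)$. Then
$$\sum_{t=1}^ne^{-hg_t}\le e^{-h/(16q)}\le h^{-2}<\lambda/h.$$
Part I gives $T\ge n+1$. Maximizing over $q$ proves the lower bound.

### C.2 The upper bound

Set
$$\kappa=\frac2\beta,\qquad K=34\kappa,\qquad Q=16\kappa\min\Big(\frac1\delta,\frac h{\ln h}\Big),\qquad\mathcal L=1+\ln_+\frac1{h\delta}.$$
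For $h\ge h_0$ we have $16\kappa\le Q\le h$. By Dirichlet's theorem, there is a reduced fraction $k/q$ with $q\le Q$ and $|q\alpha-k|<1/Q$. After a reflection we may assume
$$\rho:=q\alpha-k=\|q\alpha\|\in[0,1/Q).$$
It suffices to prove the two bounds
$$T\le C\mathcal L\,e^{Kh/q}\tag{5}$$
and, when $\rho>0$,
$$T\le C\mathcal L/\rho.\tag{6}$$

Let $J'=[-(1-\beta/2)h,\ (1-\beta/2)h]$. For $h\ge h_0$, it contains every point within $2\ln h$ of $J$, and so $F(J')\subseteq J'$. Each $z\in J'$ is at distance at least $\beta h/2$ from the nonzero multiples of $h$. Therefore
$$|z|\le\kappa\operatorname{dist}(z,h\mathbb Z)\qquad(z\in J').\tag{7}$$

**Lemma 4.** *Let $(L,r)=(q,\,3h/(2q))$, or let $\rho>0$ and $(L,r)=(\lceil2/\rho\rceil,\,h\rho)$. Suppose an orbit of $F$ in $J'$ has total kick $S$ over a window of $L$ consecutive rounds. Then $|z_t|\le\kappa(r+S)$ for some $t$ in the window.*

*Proof.* By (2), $z_{s+n}$ is within $S$ of $z_s+nh\alpha$ modulo $h$, where $s$ is the first round of the window and $0\le n<L$. By (7), it is enough to show that each $v\in\mathbb R/\mathbb Z$ is within $r/h$ of some $n\alpha$ with $0\le n<L$.

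For the first pair, the points $nk/q$ with $0\le n<q$ cover all multiples of $1/q$ modulo $1$. Each is within $\rho<1/q$ of $n\alpha$, which gives the claim.

For the second pair, choose $0\le j<q$ so that $v-jk/q\in[0,1/q)$ modulo $1$. For $n\equiv j\pmod q$ we have $n\alpha\equiv jk/q+n\rho/q$. The offsets $n\rho/q$ start below $\rho$, grow in steps of $\rho$, and reach $1/q$ at some $n<1/\rho+q\le2/\rho$. One of these values of $n\alpha$ is within $\rho$ of $v$. ∎

**Proof of (5).** Consider a window of $q$ rounds of the central orbit. If $S\le h/(2q)$, then Lemma 4 gives $S\ge\frac h2e^{-2\kappa h/q}$. Otherwise $S\ge1/2$. In both cases
$$S\ge S_0:=\tfrac12e^{-2\kappa h/q}.$$
By (4) and $W_1\ge h\delta$, the length $W$ reaches $1$ within $C\mathcal L/S_0$ windows. It reaches $2R+h$ within $Ch/S_0$ further windows. Hence $T\le Cqh\mathcal L/S_0$. Since $qh\le h^2\le e^{32\kappa h/q}$, we obtain (5).

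**Proof of (6).** Let $t_1$ be the first $t\ge1$ with $W_t\ge1$. We prove the more precise statement
$$t_1\le C\mathcal L/\rho,\qquad T\le t_1+C/\rho.\tag{8}$$
Use windows with $L=\lceil2/\rho\rceil$ and $r=h\rho$. Put $u=\max(h\delta/2,\,2\ln h)$. Then
$$\kappa r\le\tfrac1{16}\max(h\delta,\ln h)\le u/8.$$

*Step 1.* We find a round $s\le t_1+C/\rho$ and a point $z\in J'$ with $[z-u,z+u]\subseteq I_s$.

If $h\delta\ge4\ln h$, then $t_1=1$, and (3) allows us to take $s=1$.

Otherwise $u=2\ln h$ and $\kappa r\le\frac14\ln h$. Every window of the central orbit then has $S>(\ln h)/(4\kappa)$. If one did not, Lemma 4 would give a round with $|z_t|\le\frac12\ln h$. That would force $S\ge\sqrt h/2>(\ln h)/(4\kappa)$, a contradiction.

Now (4) gives $t_1\le C\mathcal L/\rho$. After $\lceil128\kappa\rceil$ further windows, we reach a round $s$ with $W_s\ge4\ln h=2u$. Since $I_s$ meets $J$, it contains an interval of radius $u$ whose center lies in $J'$.

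*Step 2.* Start an orbit of $F$ at this point $z$ in round $s$. Suppose $s+L<T^*$. By Lemma 3, its total kick over the first $L$ rounds is at most $1$. Lemma 4 then gives one of these rounds with
$$|z_t|\le u/8+\kappa\le u-R.$$
This contradicts the first inequality of Lemma 3. Hence $T^*\le s+L$, which proves (8). ∎

## Appendix D: Proof of Theorem 1 (Part III)

The lower bound follows from Part II by letting $h\to\infty$. For the upper bound, write $\Psi=\Psi_\alpha(K/\delta)$, and recall that $\Psi\ge1/\delta$.

**Condition 1: $1\le h\le h_0$.** By Lemma 2(b), $E_t\ge e^{-h_0-R}$. Parts (a) and (c) of that lemma then give $T\le C\ln(e/\delta)\le C\Psi$.

For $h\ge h_0$ we keep the notation of Appendix C.2. Since $q\le K/\delta$, we have $1/\rho\le\Psi$. We may assume $\rho>0$, as otherwise $\Psi=\infty$.

**Condition 2: $h\ge h_0$ and $h\rho>10^{-3}$.** By (6),
$$T\le\frac C\rho+Ch\ln_+\frac1{h\delta}\le\frac C\rho+\frac C\delta\le C\Psi.$$

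**Condition 3: $h\ge h_0$ and $\gamma:=h\rho\le10^{-3}$.** Put $\ell=h/q$. Divide the rounds $t\ge1$ into consecutive blocks of $q$ rounds. Let $S_j$ be the total kick of the central orbit in block $j$. Call the block *quiet* if $S_j<\gamma/100$. The following lemma is proved in Appendix D.1.

**Lemma 5.** *At most $2\ell/\gamma+1$ blocks are quiet.*

By (4), each non-quiet block that starts with $W\le1$ multiplies $W$ by at least $1+\gamma/800$. Since $W_1\ge\delta$,
$$t_1\le Cq\Big(1+\frac{\ell+\ln(1/\delta)}\gamma\Big).$$
Using $q\le1/\rho$, $q\ell/\gamma=1/\rho$ and (8), we get
$$T\le\frac C\rho\Big(1+\frac{\ln(1/\delta)}\ell\Big).$$
If $\ln(1/\delta)\le2K\ell$, this is at most $C\Psi$. Otherwise $e^{K\ell}<\delta^{-1/2}$, and (5) gives $T\le C\delta^{-1/2}\ln(e/\delta)\le C\Psi$.

The remaining assertions of Part III follow from the properties of $\Psi_\alpha$ in Section 2. ∎

### D.1 Proof of Lemma 5

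Since $0<\rho<\beta$, we have $1\le k\le q-1$. Let block $j$ start in round $s$, and let $\phi_j\in[0,\ell)$ be the residue of $z_s$ modulo $\ell$. Put
$$A_j=he^{-\phi_j},\qquad B_j=he^{\phi_j-\ell}.$$
Write $S_j=U_j+V_j$, where $U_j$ is the total upward kick and $V_j$ is the total downward kick.

Since $h\alpha=k\ell+\gamma/q$, equation (2) gives
$$z_{s+i}=\phi_j+\ell n_i+\zeta_i\qquad(0\le i\le q).$$
Here the $n_i$ are integers with $n_i\equiv n_0+ik\pmod q$, and $\zeta_i$ is $i\gamma/q$ plus the signed sum of the preceding kicks in the block. Call the block *regular* if $\min(\phi_j,\ell-\phi_j)\ge R+1$ and $|\zeta_i|\le1/10$ for all $i$.

*Step 1: every regular block satisfies*
$$\frac{A_j}2\le U_j\le2A_j,\qquad\frac{B_j}2\le V_j\le2B_j,\qquad\phi_{j+1}-\phi_j=\gamma+U_j-V_j\in\big[-\tfrac1{10},\tfrac1{10}\big].\tag{9}$$

Regularity and $z_{s+i}\in J$ force $k-q\le n_i\le k-1$. The integers $n_0,\dots,n_{q-1}$ are distinct modulo $q$, so they fill this range. In particular they include $0$ and $-1$.

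Note that $R+1>3$ and $\ell>6$. A round with $n_i=n\ge0$ therefore has an upward kick within a factor $3/2$ of $A_je^{-n\ell}$. A round with $n_i=-1-n$, $n\ge0$, has a downward kick within a factor $3/2$ of $B_je^{-n\ell}$. Summing gives the first two estimates. The third holds because $\phi_j+\zeta_q$ still lies in $(0,\ell)$.

*Step 2: a block is regular if it is quiet, or if $A_j+B_j\le1/50$.*

In a quiet block, $|\zeta_i|\le2\gamma$. Every kick is less than $1/2$, so $|z_t|\ge\ln h$ throughout the block. Apply (7) to the rounds with $n_i\equiv0$ and $n_i\equiv-1\pmod q$. This gives
$$\min(\phi_j,\ell-\phi_j)\ge(\ln h)/\kappa-1\ge R+1.$$

If instead $A_j+B_j\le1/50$, then $\min(\phi_j,\ell-\phi_j)\ge\ln h\ge R+1$. Suppose $|\zeta_0|,\dots,|\zeta_i|\le1/10$ for some $i<q$. The kick estimates of Step 1 apply to these rounds and give
$$|\zeta_{i+1}|\le\gamma+2(A_j+B_j)\le1/10.$$
Regularity follows by induction on $i$.

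*Step 3: a quiet block traps the orbit.* Let $j_0$ be the first quiet block. By (9), $A_{j_0},B_{j_0}\le\gamma/50$. The product $A_jB_j=h^2e^{-\ell}$ does not depend on $j$, so it is always at most $\gamma^2/2500$.

We claim that $A_j\le\gamma$ and $B_j\le12\gamma$ for all $j\ge j_0$. Suppose this holds at $j$. Then $A_j+B_j\le13\gamma\le1/50$, so block $j$ is regular. By (9), $A$ and $B$ change by a factor of at most $2$ from $j$ to $j+1$. There are two cases.

- **Case (i): $B_j\le\gamma/4$.** Then $V_j\le\gamma/2$, so $\phi_{j+1}\ge\phi_j+\gamma/2$. Hence $A_{j+1}\le A_j$ and $B_j\le B_{j+1}\le\gamma/2$.
- **Case (ii): $B_j>\gamma/4$.** Then $B_{j+1}\ge\gamma/8$, and the product bound gives $A_{j+1}\le\gamma$. If $B_j\le6\gamma$, then $B_{j+1}\le12\gamma$. If $B_j>6\gamma$, then $V_j\ge3\gamma\ge\gamma+U_j$, so $B_{j+1}\le B_j$.

This proves the claim.

Since $\phi_j\in[0,\ell)$, Case (i) can occur at most $2\ell/\gamma$ times in a row. After the first occurrence of Case (ii), the inequality $B_j\ge\gamma/8$ holds forever, because both cases preserve it. From then on $S_j\ge\gamma/16$, so no further block is quiet. ∎

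## Appendix E: Proof of Theorem 1 (Part IV)

In any $q$ consecutive rounds, $\xi_t$ visits every point of $(\frac1q\mathbb Z-m)\cap[\alpha-1,\alpha)$. Since $\alpha$ and $1-\alpha$ are at least $1/q$, this set includes a point of $\frac1q\mathbb Z-m$ nearest to $0$. As $\delta$ is fixed, both bounds of Part I apply for large $h$.

If $q\notin\mathcal Q$, then $g_t<0$ for some $t\le q$. So $N(\Lambda)\le q$ for large $h$.

If $q\in\mathcal Q$, the minimum of $g_t$ over each period is $d_q$. Part I gives
$$\frac\lambda h\,e^{hd_q}\le T\le q\lceil\Lambda e^{hd_q}\rceil+C.\qquad∎$$

## Appendix F: Proof of Theorem 2

In this appendix, $O(\cdot)$ may depend on $\beta$ and the initialization. We take $h$ large enough for Part I to apply. Call a reduced fraction $k/q\in[\beta,1-\beta]$ *resonant* if $q\in\mathcal Q$. There are finitely many resonant fractions.

**Away from resonant fractions.** Suppose $\alpha_0\in[\beta,1-\beta]$ is not resonant. Then some $t\ge1$ satisfies
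$$\|t\alpha_0-m\|<\min(\delta/2,\ \alpha_0,\ 1-\alpha_0).$$
For irrational $\alpha_0$ this holds because its multiples are dense modulo $1$. For rational $\alpha_0$ it holds as in Appendix E.

Hence $g_t$ is bounded above by a negative constant for $\alpha$ near $\alpha_0$. For large $h$, Part I gives $T\le t+C$ on that neighborhood. By compactness, the complement of any fixed open neighborhood of the resonant fractions contributes $O(1)$ to $\mathbb E\,T$.

**Near a resonant fraction.** Let $\alpha=k/q+\omega$ with $0<\omega\le\omega_0$. Here $\omega_0\le\delta/(4q)$ is fixed and small enough that the neighborhoods of different resonant fractions are disjoint. We drop the subscript $q$ from $d_q^\pm$ and $d_q$.

Since $\xi_t\equiv tk/q-m+t\omega \pmod 1$ and $d^-+\delta+d^+=1/q$, we have the following.

- (F1) If $t\omega\le d^-$, then $g_t\ge\min(d^--t\omega,\ d^+)$.
- (F2) For $t$ in one residue class modulo $q$, $g_t=d^--t\omega$ as long as $t\omega\le d^-+\delta/2$.
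- (F3) For $t$ in one residue class modulo $q$, $g_t=d^++t\omega$ as long as $t\omega<\delta/2$.

By (F2), some $t\le1/\omega$ has $g_t\le-\delta/4$. Hence $\omega T=O(1)$, uniformly in $\omega$ and in large $h$.

Substitute $\omega=e^{-hs}$. Then
$$\frac1h\int_0^{\omega_0}T\,f(k/q+\omega)\,d\omega=\int_{h^{-1}\ln(1/\omega_0)}^\infty\omega T\,f(k/q+e^{-hs})\,ds.\tag{10}$$
We find the limit of $\omega T$ for each fixed $s\ne d$.

*Case $0<s<d$.* Fix $0<\varepsilon<\min(s,d-s)$. By (F1), every $t\le(d^--s-\varepsilon)/\omega$ has $g_t\ge s+\varepsilon$. For large $h$, the sum of $e^{-hg_t}$ over these rounds is at most $e^{-h\varepsilon}<\lambda/h$.

On the other hand, the class in (F2) contains at least $\varepsilon/(2q\omega)-1$ rounds with
$$d^--s+\varepsilon/2\le t\omega\le d^--s+\varepsilon.$$
Each of them has $e^{-hg_t}\ge\omega e^{h\varepsilon/2}$, so their sum exceeds $\Lambda$ for large $h$. Since $\varepsilon$ is arbitrary, Part I gives $\omega T\to d^--s$.

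*Case $s>d$.* Fix $\varepsilon>0$ and let $n=q\lceil\Lambda e^{hd+1}\rceil$. For large $h$, uniformly in $s\ge d+\varepsilon$, we have $n\omega\le1/h<\delta/2$. By (F2) or (F3), at least $n/q$ of the first $n$ rounds have $g_t\le d+1/h$. Hence $N(\Lambda)\le n$, and
$$\omega T=O(e^{-h(s-d)})\qquad\text{uniformly for }s\ge d+\varepsilon.$$

This estimate and $\omega T=O(1)$ justify dominated convergence. So (10) tends to
$$f(k/q)\int_0^d(d^--s)\,ds.$$
By reflection, the side $\omega<0$ contributes the same expression with $d^+$ in place of $d^-$. The two contributions add up to
$$f(k/q)\big[d(d^-+d^+)-d^2\big]=f(k/q)\,d^-d^+.$$
Summing over the resonant fractions proves the theorem. ∎
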